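# Nash fairness solutions for random balanced TSP: a transition in dimension two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *Nash Fairness* (NF) solution of the *Balanced Traveling Salesman Problem* (BTSP) is a proportionally fair compromise between the total cost of a tour and its max-min distance [12]. We ask what such solutions cost in a typical instance. We work in the random link model of fixed dimension $d>1$, where the edge costs of $K_n$ are independent $d$-th roots of uniform variables. The following statements hold with high probability. The cheapest NF solution is asymptotically a shortest tour, and for $d<2$ so is every NF solution. For $d>2$, exactly one NF solution is asymptotically a *longest* tour, and all the others are within a factor $O((\log n)^{1/d})$ of the optimum. For $d=2$, NF solutions occur at every polynomial scale between these extremes. The number of those costing at least $\exp((\log\log n)^2)$ times the optimum is asymptotic to $(\log n)^2/(3\sqrt\pi)$, and we determine their distribution over the scales.

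## 1 INTRODUCTION

For a tour, let $P$ be its total cost and $Q$ its *max-min distance*, that is, its largest edge cost minus its smallest one. BTSP, due to Larusic and Punnen [9], minimizes $Q$ alone. To avoid the expensive tours that may result, Nguyen, Baiou, Nguyen and Vo [12] call a feasible pair $(P^*,Q^*)$ an NF solution if

$$\frac{P}{P^*}+\frac{Q}{Q^*}\ge 2\quad\text{for every feasible pair }(P,Q).\tag{1}$$

They prove existence and compute the two extreme NF solutions: the *efficient* one (ENF), with the smallest $P$, and the *balanced* one (BNF), with the smallest $Q$. The method is extended to other pairs of objectives in [13].

These works do not tell us whether (1) typically rules out expensive tours. The price of fairness bounds of [1] do not apply, as they concern the maximization of utilities over convex sets. We study this question in the random link model, the usual substitute with independent costs for random points in dimension $d$ [3], [16]. The shortest tour in this model is well understood [4], [16], [17], but we know of no earlier result on its NF solutions.

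The answer depends on $d$, for the following heuristic reason. A tour with edge costs in $[r,r+Q]$ needs about $\log n$ available edges per vertex, so $dr^{d-1}Q\approx\log n$. Since $P\approx nr$, the Pareto front follows a curve $P^{d-1}Q=\text{const}$. Condition (1) asks the front to be tangent to a hyperbola $PQ=\text{const}$. For $d=2$ this holds everywhere to first order, and random fluctuations decide which tours are fair.

These fluctuations come from rare cost intervals whose graphs are Hamiltonian although they lie below the threshold of Komlós and Szemerédi [7]. They resemble the exceptional times studied for component sizes in [15]. We find their frequency and show that (1) selects among them by a parabolic rule. The same kind of rule describes the vertices of Gaussian polytopes [2].

Section 2 states the result. Section 3 studies tours whose costs lie in a narrow interval. Sections 4 and 5 treat the expensive and the cheap NF solutions respectively, and Section 6 revisits the experiments of [12].

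## 2 RANDOM LINK MODEL FOR BTSP

Fix a real $d>1$. Each edge $e$ of $K_n$ receives an independent *time* $T_e$, uniform on $[0,n]$, and costs $c_e=T_e^{1/d}$. A vertex thus has about $r^d$ edges of cost at most $r$. As in [12], a *solution* is the pair $(P,Q)$ of some tour. By (1), NF solutions are Pareto-optimal, so the BNF solution is the most expensive one.

We write w.h.p. for "with probability tending to 1". The cost $P_{\min}$ of a shortest tour satisfies w.h.p.

$$n/3\le P_{\min}\le 3n.\tag{2}$$

Indeed, only $(1/2+o(1))n$ edges cost less than 1. For the upper bound, the minimum of $\sum T_e/n$ over all tours tends in probability to $2.04\ldots$ [17], and Jensen's inequality applies. No tour costs more than $n^{1+1/d}$. The *price* of a solution is $P/P_{\min}$.

**Theorem 2.1.** *Fix $d>1$. The following hold w.h.p.*

*(a) The ENF solution has price $1+o(1)$.*

*(b) If $d<2$, every NF solution has price $1+o(1)$.*

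*(c) If $d=2$, the number of NF solutions of price at least $\exp((\log\log n)^2)$ is*

$$(1+o(1))\frac{(\log n)^2}{3\sqrt\pi}.$$

*For each fixed $\theta\in(0,1]$, a proportion $\theta^{3/2}+o(1)$ of them have price at most $n^{\theta/2}$.*

*(d) If $d>2$, the BNF solution costs $(1-o(1))n^{1+1/d}$. Every other NF solution has either price $1+o(1)$ or cost $(\xi_d+o(1))n(\log n)^{1/d}$. Here $\xi_d=z(1-z^d)^{-1/d}$, where $z$ is the root of $z^d-2z+1$ in $(0,1)$.*

We do not count the NF solutions of price below $\exp((\log\log n)^2)$, and we do not claim that the last alternative in (d) occurs.

Throughout the proofs,

$$L=\log n,\quad \Lambda=\log L,\quad K=\lceil L^{3/4}\rceil,\quad s_*=e^{\Lambda^2},\quad \varepsilon=s_*^{-1/2}.$$

The letter $\eta$ denotes any *negligible* quantity, meaning one that is $O(L^{-M})$ for every fixed $M$. For example, $\varepsilon L^{O(1)}$ is negligible.

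For a closed interval $I\subseteq[0,n]$, let $G[I]$ be the spanning graph formed by the edges with time in $I$. We call $I$ *good* if $G[I]$ has minimum degree at least 2. The *window* of a tour is the smallest interval $[a,b]$ containing its times. It is good, and $Q=b^{1/d}-a^{1/d}$. The *level* $s=(P/n)^d$ of the tour lies in its window. A solution is *costly* if $s\ge s_*$.

## 3 TOURS WITH NARROW WINDOWS

### 3.1 Completion of partial tours

A *partial tour* is a subset of the edges of a tour of $K_n$. A vertex of $G[I]$ is *small* if its degree is at most $K$, and *large* otherwise. We call $I$ *clean* if, in $G[I]$, no path of at most four edges joins two small vertices and no cycle of at most four edges contains a small vertex.

The next lemma adapts the rotation and booster method [14], [8], keeping track of the number of edges changed.

**Lemma 3.1.** *W.h.p. the following holds for all good clean intervals $I$ with $L/2\le|I|\le2L$. For each partial tour $F\subseteq G[I]$ with $n-k$ edges, $G[I]$ contains a tour with at most $4Lk$ edges outside $F$. In particular, $G[I]$ is Hamiltonian.*

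**Proof.** Let $m=\lceil n/\sqrt L\rceil$. Given a partial tour $F$ and an edge set $E$, call a pair $e$ a *booster* if $F\cup E\cup\{e\}$ contains a partial tour $F'$ with $|F'|>|F|$ and $|F\setminus F'|\le3L$. W.h.p. the following hold for all intervals $J,J'$ with integer ends.

1. If $|J|\le3L$, any $r\le20m$ vertices span at most $rL^{2/3}$ edges of $G[J]$.
2. If $|J|=K$, then $G[J]$ has at most $Kn$ edges and has an edge between any two disjoint sets of $m$ vertices.
3. Let $J\subseteq J'$, $|J|\ge L/4$ and $|J'|\le3L$. If $F,E\subseteq G[J']$ satisfy $|F\cup E|\le3Kn$ and have at least $n^2/20$ boosters, then $G[J]$ contains a booster.

Indeed, for fixed intervals the respective failure probabilities are at most

$$\sum_{r\le20m}\Big[\frac{en}{r}\Big(\frac{5rL^{1/3}}{n}\Big)^{L^{2/3}}\Big]^r,\qquad e^{-Kn/6}+\Big(\frac{en}{m}\Big)^{2m}e^{-m^2K/n},\qquad \sum_{r\le3Kn}\frac{(6nL)^r}{r!}e^{-nL/100},$$

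and each is $o(n^{-4})$. The last bound first chooses the $r$ edges of $F\cup E$ and then considers the boosters outside this set.

Now let $|F|<n$, and let $Z$ consist of the small vertices of $G[I]$ and their neighbors. As $I$ is clean, a large vertex has at most one neighbor in $Z$. Form $E$ from a graph $G[J]$ as in property 2 with $J\subseteq I$, all edges at small vertices, and $K$ edges of $G[I]$ from each large vertex to vertices outside $Z$. Then $|F\cup E|\le3Kn$. Any set $S$ of at most $m$ large vertices has at least $19|S|$ neighbors in $E$ outside $S\cup Z$. Otherwise, at most $20|S|$ vertices would span $K|S|/2$ edges, contradicting property 1.

Extend $F$ to a Hamiltonian path of $K_n$, and call the new edges *virtual*. A *rotation* adds an edge $xy\in E$ at an end $x$ of the path and deletes the other edge at the *pivot* $y$ on the resulting cycle. If some sequence of at most $3L$ rotations deletes a virtual edge, then the first such deletion shows that every pair is a booster. Suppose this never happens, so all deleted edges lie in $G[I]$.

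Keep one end fixed. If the other end is small, it has degree at least 2, and one rotation replaces it by a vertex at distance at most 2, which is large. Call the current path $\Pi$. Let $S_i$ be the set of free ends reachable from $\Pi$ by at most $i$ rotations with pivots outside $Z$. All these ends are large.

Suppose that $y$ is an $E$-neighbor of $S_i$, and that neither $y$ nor its $\Pi$-neighbors lie in $S_i$. Every edge deleted so far meets $S_i$, so the $\Pi$-edges at $y$ are intact. Rotation about $y$ therefore produces a $\Pi$-neighbor of $y$ as a new end. Hence $|S_{i+1}|\ge(19-2)|S_i|/2$ while $|S_i|\le m$, and $|S_i|\ge m$ for some $i\le L$.

By property 2, one more rotation with an unrestricted pivot yields at least $(n-m-3|S_i|)/2$ ends outside $S_i$. There are thus at least $(n-m)/3$ ends in total. Repeating the argument at the other end gives at least $n^2/20$ pairs of ends, all of them boosters.

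By property 3, $G[I]$ contains a booster. We enlarge $F$ and repeat at most $k$ times. At most $3Lk$ edges of $F$ are lost. □

### 3.2 The shortest good interval in a block

Split $[0,n]$ into *blocks* $B_j=[(j-1)\ell,j\ell]$, where $\ell=n/\lceil n/L^9\rceil\sim L^9$. Let $W_j$ be the length of a shortest good interval in $B_j$, or $\infty$ if there is none. Put

$$\mu(w)=n(1+w)e^{-w},\qquad\text{so that}\qquad(\log\mu)'(w)=-\frac{w}{1+w}.\tag{3}$$

Call $w$ *admissible* if $\Lambda^2/2\le\mu(w)\le2L$. This implies $L-1\le w\le L+\Lambda$.

We use an auxiliary Poisson model on a union $U\subseteq[0,n]$ of two intervals of total length $2\ell$. Each edge carries an independent homogeneous Poisson process on $U$, which is nonempty with probability $2\ell/n$. Keeping one uniformly chosen point of each nonempty process gives the true law of the times in $U$.

A vertex *carries* the points of its edges, which arrive at rate $1+O(\ell/n)$. It is *deficient* in $I$ if it carries at most one point in $I$. The *star* of a vertex set $R$ is the family of processes on the edges meeting $R$. Let $N[R]$ consist of $R$ and the vertices sharing a point with it.

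**Lemma 3.2.** *Fix at most three intervals in $U$, with lengths in $[L-2,2L]$. Let $q$ be the probability that a given vertex is deficient in at least one of them, and let $A$ be the event that no vertex is. Then*

$$\Pr(A)=(1+o(1))e^{-nq},\qquad \Pr(A\mid\text{star of }R)\le(1-q)^{-|N[R]|}\Pr(A).$$

**Proof.** We have $q=O(L/n)$. Let $D_v$ be the event that $v$ is deficient in one of the intervals, and let $A(S)$ be the event that no $D_v$ with $v\in S$ occurs. Increasing events of a Poisson process are positively correlated (Harris's inequality, see [10]). Hence

$$\Pr(A(S))\ge(1-q)^{|S\setminus S'|}\Pr(A(S'))\quad\text{for }S'\subseteq S.\tag{4}$$

This gives $\Pr(A)\ge(1-q)^n$. Given the star of $R$, the event $A$ requires the edges not meeting $R$ to supply enough points to all vertices outside $N[R]$. Together with (4), this proves the second assertion.

For the upper bound on $\Pr(A)$, take $v\notin S$ and let $A^-(S)$ be the event $A(S)$ in the model with $v$ deleted. Given the star of $v$, the event $A(S)$ implies $A^-(S\setminus N[v])$. Applying (4) in the smaller model and averaging over the star gives

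$$\Pr(A(S))\le(1+O(\ell L/n))\Pr(A^-(S)).$$

The event $A^-(S)$ implies $A(S)$ and is independent of $D_v$. So $\Pr(D_v\mid A(S))\ge q(1-O(\ell L/n))$. Adding the vertices one at a time finishes the proof. □

In particular, a fixed interval of length $w\in[L-2,2L]$ is good with probability at most $2e^{-\mu(w)}$.

A good interval is *minimal* if it has no proper good subinterval. A block is *regular* if its subintervals of length at least $L-2$ have the following properties.

- (R1) They are all clean.
- (R2) The lengths of distinct minimal ones differ by at least $\varepsilon$.
- (R3) No other time in the block is within $\varepsilon/n$ of an end of a minimal one.

**Lemma 3.3.** *Uniformly over admissible $w,w'$ and $i\ne j$:*

*(a) $\Pr(W_j\le w)=(1+o(1))\,\ell\,\mu(w)e^{-\mu(w)}$;*

*(b) $\Pr(B_j\text{ is not regular}\mid W_j\le w)$ is negligible;*

*(c) $\Pr(W_i\le w,\ W_j\le w')=(1+\eta)\Pr(W_i\le w)\Pr(W_j\le w')$.*

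**Proof.** Take $U=B_i\cup B_j$. Let $\widetilde W_j$ be the least length of an interval in $B_j$ without deficient vertices.

*Step 1: (a) holds for $\widetilde W_j$.* Identify $B_j$ with $[0,\ell]$, write $\mu=\mu(w)$, and let $A_y$ be the event that no vertex is deficient in $[y,y+w]$. For $y\le w$, a Poisson process of rate 1 has at most one point in each of $[0,w]$ and $[y,y+w]$ with probability $e^{-w-y}(1+w+y+y^2)$. For $y>w$ the two counts are independent. Lemma 3.2 gives $\Pr(A_0)\sim e^{-\mu}$ and

$$\Pr(A_0\cap A_y)\le2e^{-\mu-\mu\min(y,1)/2},\qquad \Pr(A_0\cap A_y)\sim e^{-\mu-\mu y}\ \text{ if }y=O(1/\mu).\tag{5}$$

Let $0<y'<y=O(1/\mu)$. A vertex that is deficient at shift $y'$, but not at shifts $0$ and $y$, carries a point in each of $[0,y']$ and $[w+y',w+y]$. The expected number of such vertices is $O(\mu y^2)=o(1)$. Applying Lemma 3.2 to two and to three intervals, we get

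$$\Pr((A_0\cap A_y)\setminus A_{y'})=o(e^{-\mu}).\tag{6}$$

Fix $\gamma>0$ and restrict the shifts to the multiples of $g=\gamma/\mu$ in $[0,\ell-w]$. By (5),

$$\Pr(A_y\setminus A_{y+g})\sim(1-e^{-\gamma})e^{-\mu}.$$

The probability that this event occurs together with some $A_{y+kg}$, $k\ge2$, is $o(e^{-\mu})$. To see this, use (6) for bounded $k$ and the first part of (5) for the rest, noting that $\ell\mu e^{-\mu/2}\to0$. Splitting according to the last successful shift gives

$$\Pr\Big(\bigcup_k A_{kg}\Big)\sim\frac{1-e^{-\gamma}}{\gamma}\,\ell\mu e^{-\mu}.$$

This union implies $\widetilde W_j\le w$. Conversely, $\widetilde W_j\le w-g$ implies the union or $A_{\ell-w}$. Changing $w$ by $g$ changes $\mu$ by $(1+o(1))\gamma$, and the estimates above tolerate a bounded change in $\mu$. Letting $\gamma\to0$ proves the claim.

*Step 2: return to the true model.* Call a vertex *thin* if it carries at most $2K$ points in some subinterval of $U$ of length $L-2$. Call it *marked* if it carries at most two points in such an interval. These events have probabilities at most $n^{-1+o(1)}$ and $L^{O(1)}/n$ respectively. For a bounded set of vertices, ignoring the edges inside the set preserves these bounds and makes the events independent.

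A *defect* is one of the following.

1. In the multigraph of all points, a path of at most four edges between thin vertices, or a cycle of two to four edges through a thin vertex.
2. Points $x_1,\dots,x_4$ carried by marked vertices, with $x_1$ distinct from the others and $|(x_2-x_1)-(x_4-x_3)|\le\varepsilon$.
3. A point carried by a marked vertex and lying within $\varepsilon/n$ of another point.

Each defect is determined by the star of a set $R$ of at most five vertices. Deleting the points of a defect keeps vertices thin or marked. So the first moment formula for Poisson processes (Mecke's formula [10]) bounds the sum of the defect probabilities over all $R$ by $n^{-1+o(1)}$ for the first type and by $\varepsilon L^{O(1)}$ for the others.

Outside an event of probability $O(n^{-10})$, every vertex carries at most $4\ell$ points and loses at most $K$ of them in passing to the true model. We count this exceptional event as a defect too. For any $A$ as in Lemma 3.2, the second assertion of that lemma gives

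$$\Pr(A\text{ and a defect})\le\eta\Pr(A)+O(n^{-10}).$$

The event $\widetilde W_j\le w$ is covered by $L^{O(1)}$ such events $A$, for intervals of length $w+1/L$, each of probability $O(e^{-\mu(w)})$. For two blocks we intersect the covering events. Since $e^{-\mu(w)}\ge n^{-2}$, defects have negligible conditional probability given $\widetilde W_j\le w$, and also given $\widetilde W_i\le w$ and $\widetilde W_j\le w'$.

Suppose there is no defect, and let $I\subseteq U$ have length at least $L-2$. A small vertex of $G[I]$ is thin, so it lies on no double edge and loses no point. Thus $I$ is good exactly when it has no deficient vertex, and (R1) holds. Each end of a minimal interval is the time of an edge at a vertex of degree two, which is marked. This gives (R2) and (R3). All three assertions follow, since $\widetilde W_i$ and $\widetilde W_j$ are independent. □

### 3.3 Joint behavior of the blocks

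From now on we consider only blocks with $s_j:=j\ell\ge s_*/4$. Put $t_j=\log s_j$, and define the *height* $H_j=\mu(W_j)$. A block is *active* if $H_j\ge t_j-5\Lambda$. By Lemma 3.3,

$$\Phi(h):=\Pr(H_j\ge h)=(1+o(1))\,\ell he^{-h}\qquad(\Lambda^2/2\le h\le2L).\tag{7}$$

The function $\Phi$ is continuous in this range, since a finite $W_j$ is a difference of two times. Block $j$ is active with probability $O(L^6/j)$, so the expected number of active blocks is $O(L^7)$. Similarly, $\sum_j\Pr(H_j>t_j+5\Lambda)=O(L^{-3})$.

**Lemma 3.4.** *There is a coupling with independent variables $H'_j$, distributed as $H_j$, such that w.h.p. for every $j$ either both $H_j,H'_j$ are below $t_j-5\Lambda$, or both lie in $[t_j-5\Lambda,t_j+5\Lambda]$ and differ by at most $1/L$.*

**Proof.** Let $Y_j$ count the integers $k\ge0$ with $t_j-5\Lambda+k/L\le\min(H_j,2L)$. Then $Y_j\le2L^2$ and $\sum_j\mathbb EY_j\le L^{O(1)}$. By Lemma 3.3(c), $\sum_{i<j}|\mathrm{Cov}(Y_i,Y_j)|$ is negligible.

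The $Y_j$ are negatively associated: increasing functions of disjoint subfamilies have nonpositive covariance. To see this, generate $T_e$ by choosing a uniform point in every block and then selecting one block. Given the points, the selection indicators are negatively associated [5], and $Y_j$ is increasing in those of block $j$. Moreover, the conditional means of functions of disjoint sets of blocks are independent.

We now use an argument of Newman [11]. Let $\varphi$ and $\psi$ be indicator functions of $(Y_i)_{i<j}$ and of $Y_j$ respectively. The functions $\sum_{i<j}Y_i\pm\varphi$ and $Y_j\pm\psi$ are increasing, and the four resulting covariance inequalities give

$$|\mathrm{Cov}(\varphi,\psi)|\le\sum_{i<j}|\mathrm{Cov}(Y_i,Y_j)|.$$

Summing over the values of $Y_j$ and over $j$ shows that $(Y_j)$ is at negligible total variation distance from its independent version. Couple the two so that they agree w.h.p., and sample each $H'_j$ from its conditional law. □

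**Lemma 3.5.** *W.h.p. the following hold.*

*(a) Every good interval has length at least $L-2$.*

*(b) Every active block is regular.*

*(c) Every interval of length $L^{-3}$ in $[\log(s_*/2),L]$ contains a $t_j$ with $H_j\ge t_j-4\Lambda$.*

*(d) No good interval $I$ containing a point $s_j$ has $\mu(|I|)\ge t_j-5\Lambda$.*

*(e) Every interval of length $1/n$ contains at most $L$ times.*

**Proof.** For (a), use $O(n)$ intervals of length $L-1$, each good with probability at most $2e^{-eL}$. Part (b) follows from Lemma 3.3(b) and the expected number of active blocks.

For (c), the probabilities $\Phi(t_j-4\Lambda+1)$ sum to at least $L$ over any interval of length $L^{-3}/2$. By independence, such an interval has no $t_j$ with $H'_j\ge t_j-4\Lambda+1$ with probability at most $e^{-L}$. Take a union bound over $O(L^4)$ intervals and use Lemma 3.4.

For (d), the event at $s_j$ is covered by $O(L^2)$ fixed intervals on a grid of mesh $1/L$, each good with probability $O(L^5/s_j)$. The sum over $j$ is $O(L^8/\ell)=o(1)$. Part (e) is a binomial tail bound. □

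## 4 COSTLY NASH FAIRNESS SOLUTIONS

### 4.1 Characterization of costly NF solutions

Assume the conclusions of Section 3. An active block $j$ has a unique shortest good interval $I_j$, and $G[I_j]$ is Hamiltonian. Its cheapest tour gives a solution $(P_j,Q_j)$, which we call the *representative* of the block. All tours in $G[I_j]$ have window $I_j$, so

$$P_j=(1+\eta)\,ns_j^{1/d},\qquad Q_j=(1+\eta)\,\frac{W_j}{d}\,s_j^{1/d-1}.\tag{8}$$

For active $i,j$ we have $W_i\sim W_j\sim L$. By (3),

$$1-\frac{W_i}{W_j}=(1+o(1))\frac{H_i-H_j}{t_jL}=O\Big(\frac{\Lambda}{t_jL}\Big)\qquad\text{if }|t_i-t_j|\le1.\tag{9}$$

**Lemma 4.1.** *The window $I$ of a costly Pareto-optimal solution $(P,Q)$ has length at most $2L$ and lies in an active block $j$. Either $(P,Q)=(P_j,Q_j)$, or*

$$Q_j<Q\le3Q_j\quad\text{and}\quad\frac{P_j-P}{P_j}\le o(1)\,\frac{Q-Q_j}{Q_j}.\tag{10}$$

**Proof.** Let $s$ be the level. By Lemma 3.5(c), choose $i$ with $L^{-3}\le\log s-t_i\le2L^{-3}$ and $H_i\ge t_i-4\Lambda$. Then $P_i<P$, so $Q\le Q_i$. Since $s\in I$,

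$$Q\ge\min(|I|,2L)\,(s+2L)^{1/d-1}/d.$$

Comparison with (8) gives $|I|\le W_i+O(L^{-2})$, and hence $\mu(|I|)\ge\log s-4\Lambda-1$. By Lemma 3.5(d), $I$ lies in a single block $j$, and this block is active. The bound $|I|\le2L$ gives $Q\le3Q_j$.

If $I=I_j$, Pareto-optimality gives $(P,Q)=(P_j,Q_j)$.

If $I$ does not contain $I_j$, it contains another minimal interval, so $|I|\ge W_j+\varepsilon$ by (R2). Times within the block differ by a factor $1+O(\ell\varepsilon^2)$. Thus $Q/Q_j-1\ge\varepsilon/(3L)$ and $|P/P_j-1|=O(\ell\varepsilon^2)$, which proves (10).

Finally, suppose $I\supsetneq I_j$ and put $\delta=|I|-W_j$. By (R3), $\delta\ge\varepsilon/n$. By Lemma 3.5(e), the tour has $k\le L(\delta n+2)\le3L\delta n/\varepsilon$ edges outside $G[I_j]$. Delete them and apply Lemma 3.1 in $I_j$. Each exchanged edge changes the cost by at most $Q$, so $P_j\le P+4LkQ$. As $Q/P_j=O(L\varepsilon^2/n)$, we obtain $(P_j-P)/P_j=O(L^3\varepsilon\delta)$. On the other hand, $Q/Q_j-1\ge\delta/(3L)$. □

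**Corollary 4.1.1.** *Every costly NF solution is a representative. If $d=2$, a representative $(P_j,Q_j)$ with $s_j\ge100s_*$ is an NF solution provided that $P_i/P_j+Q_i/Q_j\ge2+L^{-3}$ for all active $i\ne j$.*

**Proof.** In case (10), we have $P\sim P_j$ and therefore

$$\frac{P_j}{P}+\frac{Q_j}{Q}<2<\frac{P}{P_j}+\frac{Q}{Q_j}.$$

The left inequality proves the first assertion.

For the second, it suffices to test (1) on Pareto-optimal solutions. The right inequality handles costly ones in block $j$. Costly ones in another block $i$ have $Q\ge Q_i$ and $P\ge(1-\eta)P_i$. The remaining ones have $Q\ge\sqrt{s_*+L-2}-\sqrt{s_*}\ge2Q_j$. □

### 4.2 Number of NF solutions in dimension two

**Proof of Theorem 2.1(c).** Let $i,j$ be active and put $\Delta=t_i-t_j$. By (8), up to a factor $1+\eta$, the sum $P_i/P_j+Q_i/Q_j$ equals

$$2+e^{-\Delta/2}\Big[(e^{\Delta/2}-1)^2-\Big(1-\frac{W_i}{W_j}\Big)\Big].\tag{11}$$

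Set $\sigma_j=2/\sqrt{t_jL}$ and $u_{ij}=(t_i-t_j)/\sigma_j$. If $|u_{ij}|>\Lambda$, then (11) exceeds $2+L^{-2}$. This follows from (9) when $|\Delta|\le1$, and from $W_i\sim W_j$ otherwise. If $|u_{ij}|\le\Lambda$, the bracket in (11) is

$$\frac{(1+o(1))u_{ij}^2-(1+o(1))(H_i-H_j)}{t_jL}.\tag{12}$$

For fixed $\gamma\in(-1/2,1/2)$, call $j$ a *$\gamma$-peak* if $|H'_j-t_j|\le5\Lambda$ and

$$H'_i\le H'_j+\gamma+(1+\gamma)u_{ij}^2\quad\text{for all }i\ne j\text{ with }|u_{ij}|\le\Lambda.$$

Let $\gamma>0$ and $s_j\ge100s_*$. By (12), Lemma 3.4 and Corollary 4.1.1, every $(-\gamma)$-peak gives an NF representative. Conversely, every NF representative comes from a $\gamma$-peak. Here an inactive block $i$ cannot violate the peak condition, since $H'_i<t_i-5\Lambda\le H'_j+o(1)$. It remains to count peaks.

Put $p_j=\ell/(\sigma_js_j)$ and $\lambda_j(h)=\Phi(h)/p_j$. Consecutive values of $u_{ij}$ in $[-\Lambda,\Lambda]$ differ by $(1+o(1))p_j=o(1)$. Suppose $t_j\le L-1$ and $|h-t_j|\le5\Lambda$. By (7), the probability that $j$ is a $\gamma$-peak, given $H'_j=h$, is

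$$\prod_{i\ne j,\ |u_{ij}|\le\Lambda}\big(1-\Phi(h+\gamma+(1+\gamma)u_{ij}^2)\big)=e^{-(\kappa_\gamma+o(1))\lambda_j(h)},$$

where

$$\kappa_\gamma=\int_{\mathbb R}e^{-\gamma-(1+\gamma)u^2}\,du=e^{-\gamma}\sqrt{\frac{\pi}{1+\gamma}}.$$

As $h$ decreases from $t_j+5\Lambda$ to $t_j-5\Lambda$, the value $\lambda_j(h)$ increases from $o(1)$ to a quantity tending to infinity. Integrating with $d\Phi=p_j\,d\lambda_j$ gives

$$\Pr(j\text{ is a }\gamma\text{-peak})=(1+o(1))\,p_j/\kappa_\gamma.$$

For $t_j>L-1$, the blocks to the left of $j$ still give the bound $O(p_j)$. Since $\ell/s_j\sim t_{j+1}-t_j$, the expected number of $\gamma$-peaks with $2\Lambda^2\le t_j\le\theta L$ is

$$\frac{1+o(1)}{\kappa_\gamma}\int_0^{\theta L}\frac{\sqrt{tL}}{2}\,dt=(1+o(1))\frac{\theta^{3/2}L^2}{3\kappa_\gamma}.\tag{13}$$

Moving either limit by $O(1)$ changes this expectation by $O(L)$.

To prove concentration, discard the peaks with $\lambda_j(H'_j)>\Lambda$. Their expected number is $o(L^2)$. The indicators of the remaining peaks are independent when $|t_i-t_j|>1$. For any $i\ne j$, their product has mean at most $\Lambda^2p_ip_j$. The $p_j$ sum to $O(L)$ on each unit interval of $t$, so the variance of the count is $O(\Lambda^2L^3)=o(L^4)$. By Chebyshev's inequality, the count is w.h.p. asymptotic to (13).

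By (2) and (8), the price of representative $j$ is $\Theta(e^{t_j/2})$. Since $\kappa_\gamma\to\sqrt\pi$ as $\gamma\to0$, both assertions follow. □

### 4.3 Other dimensions

**Theorem 4.2.** *W.h.p. there is no costly NF solution if $1<d<2$. If $d>2$, w.h.p. there is exactly one, and it costs $(1-o(1))n^{1+1/d}$.*

**Proof.** For active $i,j$ with $\Delta=t_i-t_j=o(1)$, equations (8) and (9) give

$$\frac{P_i}{P_j}+\frac{Q_i}{Q_j}=2+\Big(\frac2d-1\Big)\Delta+O\Big(\Delta^2+\frac{\Lambda}{t_jL}\Big).$$

Lemma 3.5(c) lets us prescribe $\Delta$ to within $L^{-3}$. If $d<2$, the choice $\Delta\sim-L^{-1/2}$ shows that no costly representative is an NF solution.

Let $d>2$. The choice $\Delta\sim L^{-1/2}$ excludes $t_j\le L-1$, and then $\Delta\sim L^{-3/2}/2$ excludes $t_j\le L-L^{-3/2}$. Every costly NF solution therefore has the stated cost.

A minimizer of $PQ$ is an NF solution [12, Theorem 3.4]. A representative with $t_j\ge L-1$ has $PQ=O(Ln^{2/d})$. A solution that is not costly has $PQ\ge n^{1-o(1)}$, by (2) and Lemma 3.5(a). So the minimizer is a costly representative $(P_i,Q_i)$.

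Suppose $(P_j,Q_j)$ is a second costly NF solution, and put $\rho=P_i/P_j=1+O(L^{-3/2})$. By (1),

$$1\ge\frac{P_iQ_i}{P_jQ_j}\ge\rho(2-\rho)=1-O(L^{-3}).$$

For the blocks with $t_k\ge L-L^{-3/2}$, define independent scores

$$Z_k=H'_k+(1-2/d)L^2(t_k-L).$$

By (3) and (8), the active ones satisfy $L^2\log(P_kQ_k)=C_n-Z_k+o(1)$, with $C_n$ independent of $k$. Inactive ones have $Z_k\le L-5\Lambda$, whereas $\max Z_k\ge L-4\Lambda-1$ by Lemma 3.5(c). Hence the two largest scores differ by at most some deterministic $\delta_n\to0$, and the largest belongs to an active block.

This event has probability $o(1)$. Condition on all scores but $Z_k$, and let $h$ be the value of $H'_k$ that ties with their maximum. Only $h\in[L/2,3L/2]$ is relevant, and there (7) gives

$$\Pr(h\le H'_k\le h+\delta_n)=o(1)\Pr(H'_k\ge h).$$

The event on the right says that $Z_k$ is the largest score. After averaging over the conditioning, these probabilities sum over $k$ to at most 1. □

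## 5 EFFICIENT NASH FAIRNESS SOLUTIONS

By the first moment method, a fixed interval of length $L+K$ fails to be good and clean with probability at most $O(Le^{-K})+n^{-1+o(1)}$. Hence w.h.p. Lemma 3.1 applies to all the intervals

$$[a,a+L+K],\qquad a=0,1,\dots,\lfloor2s_*\rfloor.\tag{14}$$

The next proof uses patching by a random assignment, in the spirit of [6], [4].

**Lemma 5.1.** *W.h.p. some tour with window in $[0,L+K]$ has price $1+o(1)$.*

**Proof.** Let $\delta=1/\Lambda$. Write $T_{uv}=\min(X_{uv},Y_{u,v},Y_{v,u})$, where all variables are independent and

$$\Pr(X_{uv}>t)=(1-t/n)^{1-2\delta},\qquad\Pr(Y_{u,v}>t)=(1-t/n)^\delta.$$

We also introduce independent dummy variables $Y_{v,v}$. Let $P_X$ be the optimal cost for the times $X$. Then $P_X\ge P_{\min}$, while $X_e$ is stochastically dominated by $T_e/(1-2\delta)$. So the nonnegative variable $\min(P_X,4n)-\min(P_{\min},4n)$ has mean $O(\delta n)$. By (2), w.h.p. $P_X=P_{\min}+o(n)$.

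The $X$-optimal tour then has at most $N=\lceil4nL^{-1/d}\rceil$ edges with $X_e>L$. Orient the tour and delete $N$ edges, including all these. This leaves $N$ paths. Form a bipartite graph between their last and first vertices, joining $u$ to $v$ when $Y_{u,v}\le\tau:=L^{1/d}\Lambda^3$. Given $X$, its edges are independent and have a common probability of at least $\delta\tau/n\ge4\Lambda^2/N$.

Put $r=\lceil Ne^{-\Lambda^2/2}\rceil$. If a maximum matching has at most $N-r$ edges, König's theorem gives sets on opposite sides, of sizes $k$ and $N+r-k\ge k$, with no edge between them. Necessarily $k\ge r$. The probability of this is at most

$$2\sum_{k\ge r}(eN/k)^{2k}e^{-2\Lambda^2k}=o(1).$$

Choose a maximum matching uniformly, and extend it uniformly to a permutation of the paths. By symmetry this permutation is uniform, so w.h.p. it has at most $L^2$ cycles.

Join the paths along the matching, omitting one link from each cycle formed. This removes all dummy links. We obtain a partial tour with times in $[0,L]$, at least $n-r-L^2$ edges, and cost at most $P_X+N\tau^{1/d}$. Since $d>1$, this cost is at most $P_{\min}+o(n)$. Lemma 3.1 completes it at an additional cost of $O(L^2(r+L^2))=o(n)$. □

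**Proof of Theorem 2.1(a), (b) and (d).** Use the coordinates $x=P/(nL^{1/d})$ and $y=Q/L^{1/d}$, and let

$$f(x)=(1+x^d)^{1/d}-x.$$

The window of a tour starts at or before its level $x^dL$ and has length at least $L-2$. By concavity of the $d$-th root, every solution satisfies

$$y\ge(1-2/L)f(x).\tag{15}$$

For fixed $\xi\ge0$, apply Lemma 5.1 to the uniform times $(T_e-\xi^dL)\bmod n$. By subadditivity of the $d$-th root, w.h.p. some solution satisfies

$$x\le\xi+o(1),\qquad y\le f(\xi)+o(1).\tag{16}$$

By a diagonal argument, there are events of probability tending to 1 along which (16) holds for every rational $\xi$, together with all the earlier conclusions. Take any sequence of NF solutions on these events that are not costly. Passing to a subsequence, we have one of three cases.

*Case 1: $x\to0$.* By (15), $y\ge1-o(1)$. Testing (1) on the tour of Lemma 5.1 gives $P_{\min}/P\ge1-o(1)$. So the price tends to 1.

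*Case 2: $x\to x_0\in(0,\infty)$.* By (1), (15) and (16), $\xi/x_0+f(\xi)/f(x_0)\ge2$ for all $\xi>0$. Equality holds at $\xi=x_0$, so $f(x_0)+x_0f'(x_0)=0$. With $z=x_0(1+x_0^d)^{-1/d}\in(0,1)$, this becomes

$$z^d-2z+1=0.$$

The left side is strictly convex, is positive at 0, and vanishes at 1 with derivative $d-2$. Hence $d>2$ and $x_0=\xi_d$.

*Case 3: $x\to\infty$.* The level satisfies $s/L\to\infty$ and $s<s_*$. Fix $\rho\in(1/2,2)$, and test (1) on a tour in the interval (14) with $a=\lfloor\rho s\rfloor$. Using (15), we get $\rho^{1/d}+\rho^{1/d-1}\ge2$. Equality holds at $\rho=1$, so the derivative there vanishes, which forces $d=2$.

Together with Theorem 4.2, these cases prove (b) and (d).

For (a), minimize $\alpha_0P+Q$ with $\alpha_0=2/n$, which amounts to minimizing $2x+y$. By (16), the minimum of $2x+y$ is at most $1+o(1)$. Since $f(x)\ge1-x$, inequality (15) shows that a minimizer has $x=o(1)$ and $y=1+o(1)$. Its ratio $\alpha_1=Q/P$ therefore exceeds $\alpha_0$.

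Now run the iteration of [12]: minimize $\alpha_kP+Q$, and let $\alpha_{k+1}$ be the ratio $Q/P$ of the minimizer. A strict increase of the weight cannot increase $P$ or decrease $Q$ [12, Lemma 4.2]. As there are finitely many tours, the weights increase until $\alpha_{k+1}=\alpha_k$. At that point the optimality condition is exactly (1). The resulting NF solution still has $x=o(1)$, so Case 1 shows that its price is $1+o(1)$. □

## 6 NUMERICAL RESULTS

We have run no new experiments. Table 1 is computed from Table 2 of [12], for the seven TSPLIB instances whose extreme NF solutions differ.

**Table 1: Ratios of the BNF solution to the ENF solution**

| Instance | Ratio of $P$ | Ratio of $PQ$ |
|---|---|---|
| ulysses16 | 1.94 | 1.20 |
| gr17 | 1.50 | 0.89 |
| gr21 | 1.99 | 0.86 |
| gr24 | 3.00 | 1.22 |
| fri26 | 2.50 | 0.64 |
| bays29 | 1.32 | 0.99 |
| bayg29 | 1.79 | 0.99 |

In each instance the product $PQ$ changes by a smaller factor than $P$, as one would expect near a hyperbolic front. These instances are small and their costs are not independent, so the table is only an illustration.

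## 7 CONCLUSION

In the random link model with $d>1$, the ENF solution is asymptotically as cheap as a shortest tour. The BNF solution shares this property for $d<2$, but it is asymptotically a longest tour for $d>2$. At $d=2$, about $(\log n)^2/(3\sqrt\pi)$ NF solutions fill the polynomial scales in between. In this model, Nash fairness by itself thus protects against expensive tours only below dimension two.

Two questions remain open. The first is to count the NF solutions of price below $\exp((\log\log n)^2)$. The second is whether the same transition holds for random Euclidean points, where the heuristic of Section 1 still applies but the independence used in our proofs is lost.
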